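# The width property and compressed sensing with random signs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The problem of compressed sensing is to approximate a vector $u\in\mathbb R^m$ when only $y=\Phi u$ is known. Here $\Phi$ is a real $n\times m$ matrix and $n<m$. A *decoder* is a Borel map $\Delta:\mathbb R^n\to\mathbb R^m$. The standard efficient decoder is Basis Pursuit, whose output $A_\Phi(y)$ minimizes $\|z\|_1$ subject to $\Phi z=y$. For definiteness we take the minimizer of least Euclidean norm, although our estimates hold for every minimizer. The error of a decoder is compared with
$$\sigma_k(u)_p:=\min\{\|u-z\|_p:\ |\operatorname{supp}z|\le k\}.$$
Throughout the paper
$$\Gamma:=\{x:\Phi x=0\},\qquad \kappa:=n/\ln(em/n),$$
and $c,C$ denote positive constants independent of $m$ and $n$.

By the width estimates of Kashin [K] and of Garnaev and Gluskin [GG], for all $n<m$ there are matrices with the Width Property (WP):
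$$\|x\|_2\le C\kappa^{-1/2}\|x\|_1,\qquad x\in\Gamma. \tag{1.1}$$
Donoho [Do] related these estimates to sparse recovery. Candès, Romberg and Tao [CRT] worked with the Restricted Isometry Property (RIP). RIP of order $j$ requires that $\bigl|\|\Phi z\|_2^2-\|z\|_2^2\bigr|\le\delta_j\|z\|_2^2$ for all $j$-sparse $z$, with a small $\delta_j$. They showed that RIP of order $\asymp\kappa$ gives the Strong Compressed Sensing Property (SCSP):
$$\|u-A_\Phi(\Phi u)\|_2\le C\kappa^{-1/2}\sigma_{c\kappa}(u)_1,\qquad u\in\mathbb R^m. \tag{1.2}$$
The Weak Compressed Sensing Property (WCSP) is (1.2) with $\|u\|_1$ in place of $\sigma_{c\kappa}(u)_1$.

Kashin and Temlyakov [KT] proved that WP, SCSP and WCSP are equivalent. Cahill and Mixon [CM] extended this equivalence to noisy measurements and to other signal models. For sparse vectors both theorems measure the tail of $u$ in $\ell_1$, so they say little about a vector with many small coordinates.

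One would prefer to measure the tail in $\ell_2$. Cohen, Dahmen and DeVore [CDD] showed that an error bound $R\sigma_1(u)_2$ for all $u$ forces $n\ge cm/R^2$; see [B] for general models. They therefore introduced instance optimality in probability, in which $u$ is fixed and the matrix is random.

Wojtaszczyk [W] proved that Basis Pursuit is $\ell_2$ instance optimal in this sense for Gaussian matrices. His proof needs a second hypothesis, the quotient property, which was later verified for other matrices with independent entries ([DPW], [KKR]). Krahmer and Ward [KW] proved that an RIP matrix with randomly signed columns nearly preserves the norm of a fixed vector. Together with [CDD], this gives $\ell_2$ instance optimality in probability for such matrices, with a decoder other than Basis Pursuit. These results have constant factors, but they assume more than (1.1).

We now describe our results. They determine what (1.1) alone gives when the signs are random. Let $\varepsilon$ be uniformly distributed on $\{-1,1\}^m$, and let $\varepsilon u$ be the coordinatewise product. Recovering $\varepsilon u$ with $\Phi$ amounts to recovering $u$ after a random change of the signs of the columns of $\Phi$.

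We say that $\Phi$ has the *Mixed Compressed Sensing Property* (MCSP) if, for every $v\in\mathbb R^m$, with probability at least $1-e^{-n}$,
$$\|u-A_\Phi(\Phi u)\|_2\le C\kappa^{-1/2}\bigl(\sigma_{c\kappa}(a)_1+n^{1/2}\|v\|_2\bigr)\quad\text{for all } u=a+\varepsilon v,\ a\in\mathbb R^m. \tag{1.3}$$
The case $v=0$ is SCSP.

We say that $\Phi$ has the *Probabilistic Weak Compressed Sensing Property* (PWCSP) if there is some decoder $\Delta$ such that, for every $(n+1)$-sparse $u$,
$$\mathbb P\bigl\{\|\varepsilon u-\Delta(\Phi(\varepsilon u))\|_2>C\kappa^{-1/2}\|u\|_1\bigr\}\le e^{-cn}. \tag{1.4}$$

Our main result, Theorem 2.2, strengthens the theorem of [KT] at both ends: **MCSP, SCSP, WCSP, PWCSP and WP are equivalent.** In particular, for every matrix with WP and every $u$, with probability at least $1-e^{-n}$,
$$\|\varepsilon u-A_\Phi(\Phi(\varepsilon u))\|_2\le C(\ln(em/n))^{1/2}\,n^{1/2-1/p}\,\sigma_{c\kappa}(u)_p,\qquad 1\le p\le2. \tag{1.5}$$
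The right side of (1.2) is the endpoint $p=1$. At $p=2$ we obtain $\ell_2$ instance optimality in probability with the factor $C(\ln(em/n))^{1/2}$, without RIP or the quotient property. This factor is constant when $m/n$ is bounded.

In Section 3 we consider arbitrary decoders, not necessarily efficient. For every matrix we express the best factor in front of $\sigma_k(u)_2$ through the null space, up to absolute additive and multiplicative constants. This holds for $2k\le m$ and failure probability $e^{-t^2}$ with $t^2\ge4k\ln(em/k)$. It follows that WP gives a constant factor whenever $k\ln(em/k)\le c\kappa$.

In Section 4 we show that, for $m\ge 2n$ and large $\kappa$, both ends of the equivalence are sharp.

- For some matrices with WP, no decoder improves the order of the logarithmic factor in (1.5) at $p=2$, even if it may fail on any fraction less than one half of the sign patterns.
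- For Basis Pursuit, (1.5) is sharp for every $p$, even among RIP matrices.
- The exponent $cn$ in (1.4) cannot be replaced by $o(n)$ as $\kappa\to\infty$.

## 2. New results

It is convenient to allow an arbitrary parameter $S>0$ in the width property:
$$\|x\|_2\le S^{-1/2}\|x\|_1,\qquad x\in\Gamma. \tag{2.1}$$
Since $\Gamma$ contains a nonzero $(n+1)$-sparse vector, (2.1) implies $S\le n+1$. We use Theorem 2.1 of [KT] in the following form. If (2.1) holds, then for every $u$ and every choice of the minimizer,
$$\|u-A_\Phi(\Phi u)\|_2\le4S^{-1/2}\sigma_{S/16}(u)_1. \tag{2.2}$$

The splitting in the first lemma is familiar from Montgomery-Smith's estimate for Rademacher sums [M].

**Lemma 2.1.** *Let $t\ge1$. Let $\mathcal F\subset\mathbb R^m$ have at most $e^{2t^2}$ elements, each with a fixed decomposition $f=f'+f''$. For every $v\in\mathbb R^m$, with probability at least $1-e^{-t^2}$,*
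$$|\langle f,\varepsilon v\rangle|\le\bigl(\|f'\|_2+3t\|f''\|_\infty\bigr)\|v\|_2,\qquad f\in\mathcal F.$$

**Proof.** We always have $|\langle f',\varepsilon v\rangle|\le\|f'\|_2\|v\|_2$. By Hoeffding's inequality,
$$\mathbb P\{|\langle f'',\varepsilon v\rangle|>3t\|f''\|_\infty\|v\|_2\}\le2e^{-9t^2/2}.$$
It remains to sum over $\mathcal F$ and note that $2e^{-5t^2/2}\le e^{-t^2}$. $\square$

The next lemma holds for every matrix. It takes the place of the quotient property.

**Lemma 2.2.** *Let $t\ge n^{1/2}$ and $v\in\mathbb R^m$. With probability at least $1-e^{-t^2}$ there is a vector $w$ such that*
$$\Phi w=\Phi(\varepsilon v),\qquad\|w\|_2\le2\|v\|_2,\qquad\|w\|_1\le6t\|v\|_2. \tag{2.3}$$

**Proof.** Consider the norm $J(w):=\max(\|w\|_2,\|w\|_1/(3t))$. Its dual norm is
$$J^*(f)=\min\{\|f'\|_2+3t\|f''\|_\infty:\ f=f'+f''\}.$$
Put $D:=\{f\in\Gamma^\perp:J^*(f)\le1\}$. By duality,
$$\min_{w\in z+\Gamma}J(w)=\max_{f\in D}\langle f,z\rangle,\qquad z\in\mathbb R^m.$$

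Since $\dim\Gamma^\perp\le n$, a comparison of volumes gives a $1/2$-net $\mathcal F\subset D$ for the norm $J^*$ with $|\mathcal F|\le5^n\le e^{2t^2}$. From $D\subset\mathcal F+\frac12D$ we get
$$\max_{f\in D}\langle f,z\rangle\le2\max_{f\in\mathcal F}|\langle f,z\rangle|.$$
For $z=\varepsilon v$, Lemma 2.1 bounds the right side by $2\|v\|_2$ with the required probability. Finally, the inequality $J(w)\le2\|v\|_2$ gives both estimates in (2.3). $\square$

We now replace the tail by a short vector with the same measurements, as Wojtaszczyk did in [W].

**Theorem 2.1.** *Assume (2.1), and let $t\ge n^{1/2}$ and $v\in\mathbb R^m$. With probability at least $1-e^{-t^2}$, all vectors $u=a+\varepsilon v$, $a\in\mathbb R^m$, satisfy*
$$\|u-A_\Phi(\Phi u)\|_2\le4S^{-1/2}\bigl(\sigma_{S/16}(a)_1+8t\|v\|_2\bigr).$$

**Proof.** Fix $\varepsilon$ for which (2.3) has a solution $w$. This condition does not involve $a$. Put $\tilde u:=a+w$. Then
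$$\Phi\tilde u=\Phi u,\qquad\|u-\tilde u\|_2\le3\|v\|_2,\qquad\sigma_{S/16}(\tilde u)_1\le\sigma_{S/16}(a)_1+6t\|v\|_2.$$
Applying (2.2) to $\tilde u$, we obtain
$$\|u-A_\Phi(\Phi u)\|_2\le3\|v\|_2+4S^{-1/2}\bigl(\sigma_{S/16}(a)_1+6t\|v\|_2\bigr).$$
Since $S\le n+1\le2t^2$, we have $3\le8tS^{-1/2}$, and the estimate follows. $\square$

The same proof applies to other decoders and to the noisy estimates of [CM]. Suppose that
$$\|u-\Delta(\Phi u+e)\|_2\le C_1\sigma_k(u)_1+C_2\eta$$
for all $u$ and all $\|e\|_2\le\eta$. On the event of Lemma 2.2, the error for $u=a+\varepsilon v$ is then at most $C_1\sigma_k(a)_1+(3+6C_1t)\|v\|_2+C_2\eta$.

**Corollary 2.1.** *Assume (2.1). For every $u\in\mathbb R^m$, with probability at least $1-e^{-n}$,*
$$\|\varepsilon u-A_\Phi(\Phi(\varepsilon u))\|_2\le36\,S^{-1/2}n^{1-1/p}\sigma_{S/16}(u)_p,\qquad1\le p\le2.$$

**Proof.** Let $k:=\lfloor S/16\rfloor$ and $\sigma:=\sigma_k(u)_p$. Write $u=u'+v$, where $u'$ keeps the $\min(k+n,m)$ coordinates of largest modulus. Hölder's inequality gives $\sigma_k(\varepsilon u')_1\le n^{1-1/p}\sigma$. Also $\|v\|_\infty\le n^{-1/p}\sigma$, and so
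$$\|v\|_2^2\le\|v\|_\infty^{2-p}\sigma^p\le n^{1-2/p}\sigma^2.$$
Apply Theorem 2.1 with $t=n^{1/2}$ and $a=\varepsilon u'$. $\square$

For the converse we need two facts about a standard Gaussian vector $g$. First, the law of $(d_ig_i)_i$ is invariant under sign changes. By Fubini's theorem, a bound on $\mathbb P\{\varepsilon u\in E\}$ that holds for all $u$ supported in $\operatorname{supp}d$ therefore also holds for $\mathbb P\{(d_ig_i)_i\in E\}$. Second, for every Borel set $E$ and every vector $h$,
$$\mathbb P\{g+h\in E\}\le e^{\|h\|_2^2/2}\,\mathbb P\{g\in E\}^{1/2}. \tag{2.4}$$
This is the Cauchy–Schwarz inequality for the density $\exp(\langle h,g\rangle-\|h\|_2^2/2)$, whose second moment is $e^{\|h\|_2^2}$. We combine these facts with Le Cam's two-point method.

**Proposition 2.1.** *Let $2\le t\le n^{1/2}$. Suppose that a decoder $\Delta$ satisfies*
$$\mathbb P\{\|\varepsilon u-\Delta(\Phi(\varepsilon u))\|_2>\delta\|u\|_1\}\le e^{-t^2} \tag{2.5}$$
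*for every $(n+1)$-sparse $u$. Then*
$$\|x\|_2\le13\,\delta\,n^{1/2}t^{-1}\|x\|_1,\qquad x\in\Gamma.$$

**Proof.** By convexity it suffices to consider an extreme point $x$ of the polytope $\{x\in\Gamma:\|x\|_1\le1\}$. Such a point has $\|x\|_1=1$, and $N:=|\operatorname{supp}x|\le n+1$. Indeed, if $N>n+1$, some $h\ne0$ supported in $\operatorname{supp}x$ would satisfy $\Phi h=0$ and $\langle\operatorname{sign}x,h\rangle=0$. Both points $x\pm\eta h$ would then belong to the polytope for small $\eta>0$.

Put
$$E:=\{u:\|u-\Delta(\Phi u)\|_2>\delta\|u\|_1\},\qquad M:=2N^{1/2}/t,\qquad\xi:=(Mx_ig_i)_i.$$
By (2.5), $\mathbb P\{\xi\in E\}\le e^{-t^2}$. Adding $x$ to $\xi$ corresponds to shifting $g$ by a vector of squared norm $N/M^2=t^2/4$. Hence (2.4) gives $\mathbb P\{\xi+x\in E\}\le e^{-3t^2/8}$. By Markov's inequality, $\mathbb P\{\|\xi\|_1>2M\}\le1/2$.

These three probabilities add up to less than one. So there is a vector $\xi$ with $\xi\notin E$, $\xi+x\notin E$ and $\|\xi\|_1\le2M$. The decoder has the same output for $\xi$ and $\xi+x$. Therefore
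$$\|x\|_2\le\delta(\|\xi\|_1+\|\xi+x\|_1)\le\delta(4M+1)\le(8\sqrt2+1)\,\delta n^{1/2}/t.\qquad\square$$

**Theorem 2.2.** *For an $n\times m$ matrix $\Phi$ with $n<m$, the properties MCSP, SCSP, WCSP, PWCSP and WP are equivalent. In each implication the new constants depend only on the given ones.*

**Proof.** Theorem 2.1 with $S=\kappa/C^2$ and $t=n^{1/2}$ shows that WP implies MCSP. Taking $v=0$ gives SCSP, which implies WCSP. Taking $\Delta=A_\Phi$ then gives PWCSP.

Assume PWCSP. We may suppose that $c\le1$ in (1.4). If $cn\ge4$, Proposition 2.1 with $t^2=cn$ gives (1.1) with the constant $13Cc^{-1/2}$. If $cn<4$, then $\kappa<4/c$, and (1.1) with the constant $2c^{-1/2}$ follows from $\|x\|_2\le\|x\|_1$. $\square$

## 3. A null space criterion for arbitrary decoders

Fix an integer $k\ge1$ and a number $t>0$. Let $R(\Phi,k,t)$ be the infimum of all $R$ for which some decoder satisfies
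$$\mathbb P\{\|\varepsilon u-\Delta(\Phi(\varepsilon u))\|_2>R\sigma_k(u)_2\}\le e^{-t^2},\qquad u\in\mathbb R^m. \tag{3.1}$$
Let $\nu(\Gamma,k,t)$ be the least $\nu$ such that
$$\|x\|_2\le\nu\bigl(\sigma_{2k}(x)_2+t^{-1}\sigma_{2k}(x)_1\bigr),\qquad x\in\Gamma. \tag{3.2}$$
Either quantity may be infinite.

**Theorem 3.1.** *If $2k\le m$ and $t^2\ge4k\ln(em/k)$, then for every $\Phi$,*
$$\tfrac18\,\nu(\Gamma,k,t)\le R(\Phi,k,t)\le5+16\,\nu(\Gamma,k,t).$$

For $t^2\ge m$, condition (3.1) allows no exceptional signs, and the second term in (3.2) is at most the first. The theorem then reduces, up to constants, to the null space criterion of [CDD] for $\ell_2$. The decoder below is a minimum distance estimator, similar to the polyhedral estimates of Juditsky and Nemirovski [JN]. We do not claim that it is efficient.

**Proof.** We start with the upper bound. Assume (3.2). For each set $T$ of $2k$ indices, choose a $1/2$-net with at most $5^{2k}$ points in the Euclidean unit sphere of $\mathbb R^T$. A point $\theta$ of this net satisfies
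$$\langle\theta,x\rangle\le\nu\bigl(\|x_{T^c}\|_2+t^{-1}\|x_{T^c}\|_1\bigr),\qquad x\in\Gamma.$$
By the Hahn–Banach theorem, this functional extends from $\Gamma$ to $\mathbb R^m$ with the same bound. The extension is given by a vector $h'+h''$, where $h'$ and $h''$ vanish on $T$, $\|h'\|_2\le\nu$ and $\|h''\|_\infty\le\nu/t$. Thus
$$f:=(\theta-h')-h''$$
belongs to $\Gamma^\perp$ and coincides with $\theta$ on $T$. The family $\mathcal F$ of all these vectors has at most
$$\binom m{2k}5^{2k}\le(em/k)^{4k}\le e^{t^2}$$
elements.

Put $q(z):=\max_{f\in\mathcal F}|\langle f,z\rangle|$. This seminorm depends only on $\Phi z$, and $q(z)\ge\|z\|_2/2$ for all $2k$-sparse $z$. Define $\Delta(\Phi u)$ as the lexicographically first $k$-sparse vector $z$ minimizing $q(u-z)$.

Write $u=a+v$, where $a$ is $k$-sparse and $\|v\|_2=\sigma_k(u)_2$. By Lemma 2.1, $q(\varepsilon v)\le(1+4\nu)\|v\|_2$ with probability at least $1-e^{-t^2}$. The vector $z=\Delta(\Phi(\varepsilon u))$ satisfies $q(\varepsilon u-z)\le q(\varepsilon v)$, and hence
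$$\|z-\varepsilon a\|_2\le2q(z-\varepsilon a)\le4q(\varepsilon v).$$
Adding $\|v\|_2$ gives (3.1) with $R=5+16\nu$.

We turn to the lower bound. Assume (3.1), and put
$$E:=\{u:\|u-\Delta(\Phi u)\|_2>R\sigma_k(u)_2\}.$$
Write $x\in\Gamma$ as $x=a-a'+w$, where the three supports are disjoint, and the $k$-sparse vectors $a$ and $-a'$ together carry the $2k$ largest coordinates of $x$. Define
$$\xi_i:=2t^{-1}\bigl(|w_i|\,\|w\|_1\bigr)^{1/2}g_i,\qquad\text{so that}\quad\mathbb E\|\xi\|_2^2=4t^{-2}\|w\|_1^2.$$

The vector $\varepsilon(a+\xi)$ has the same law as $\varepsilon a+\xi$, and $\varepsilon a=a$ with probability at least $2^{-k}$. Since $t^2\ge4k$,
$$\mathbb P\{a+\xi\in E\}\le2^ke^{-t^2}\le e^{-3t^2/4}.$$
The same bound holds for $a'$. Adding $w$ to $\xi$ corresponds to shifting $g$ by a vector of squared norm at most $t^2/4$. By (2.4),
$$\mathbb P\{a+w+\xi\in E\}\le e^{-t^2/4}.$$
Also $\mathbb P\{\|\xi\|_2>4\|w\|_1/t\}\le1/4$.

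Since $e^{-3}+e^{-1}+1/4<1$, there is $\xi$ with $\|\xi\|_2\le4\|w\|_1/t$ such that neither $a'+\xi$ nor $a+w+\xi$ lies in $E$. These two vectors differ by $x$, so they have the same measurements. Consequently,
$$\|x\|_2\le R(\|\xi\|_2+\|w+\xi\|_2)\le R\bigl(\|w\|_2+8t^{-1}\|w\|_1\bigr).$$
This gives (3.2) with $\nu=8R$. $\square$

**Corollary 3.1.** *Assume (2.1). If $k$ is an integer with $1\le k\le S/8$, and $t^2\ge4k\ln(em/k)$, then some decoder satisfies (3.1) with*
$$R=5+32\,tS^{-1/2}.$$
*In particular, if also $4k\ln(em/k)\le S$, one can take $R=37$ with failure probability $e^{-S}$.*

**Proof.** For $x\in\Gamma$ we have
$$\|x\|_2\le S^{-1/2}\bigl((2k)^{1/2}\|x\|_2+\sigma_{2k}(x)_1\bigr),$$
so $\|x\|_2\le2S^{-1/2}\sigma_{2k}(x)_1$. Thus (3.2) holds with $\nu=2tS^{-1/2}$, and we use the decoder constructed above. For the last claim take $t^2=S$. $\square$

## 4. A proof that the estimates are sharp

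We first record a standard property of Gaussian matrices. For an absolute constant $C_0$ and all $n<m$, there is an $n\times m$ matrix $G$ such that, for all $z$,
$$\|z\|_2\le C_0\bigl(n^{-1}\|Gz\|_1+\kappa^{-1/2}\|z\|_1\bigr),\qquad\|Gz\|_2\le C_0n^{1/2}\bigl(\|z\|_2+\kappa^{-1/2}\|z\|_1\bigr). \tag{4.1}$$

To see this, let $K:=\{z:\|z\|_2\le1,\ \|z\|_1\le s^{1/2}\}$ and $\omega:=\mathbb E\sup_{z\in K}|\langle g,z\rangle|$. Split each coordinate of $g$ at the level $\lambda=(2\ln(em/s))^{1/2}$. Since $\mathbb E(|g_1|-\lambda)_+^2\le e^{-\lambda^2/2}$, we get $\omega\le s^{1/2}(\lambda+1)$. Hence $\omega\le n^{1/2}/40$ for $s=c_0\kappa$ with a small absolute constant $c_0$.

For a matrix $G$ with independent standard Gaussian entries, [PV, Lemma 2.1] and the Chevet–Gordon inequality [Go] state that
$$\mathbb E\sup_{z\in K}\Bigl|n^{-1}\|Gz\|_1-\sqrt{2/\pi}\,\|z\|_2\Bigr|\le4\omega n^{-1/2},\qquad\mathbb E\sup_{z\in K}\|Gz\|_2\le n^{1/2}+\omega.$$
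By Markov's inequality, for some $G$ the first supremum is at most $0.3$ and the second is at most $6n^{1/2}$. By homogeneity,
$$\|z\|_2\le\max\bigl(3n^{-1}\|Gz\|_1,\ s^{-1/2}\|z\|_1\bigr),\qquad\|Gz\|_2\le6n^{1/2}\max\bigl(\|z\|_2,\ s^{-1/2}\|z\|_1\bigr).$$
This proves (4.1).

The first example hides a random sparse vector behind a Gaussian tail. This device is standard in lower bounds for sparse recovery; see [PW]. Here we also have to preserve WP.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for $m\ge2n$, some $n\times m$ matrix $\Phi$ satisfies (2.1) with $S=c\kappa$ and has the following property. For every integer $1\le k\le\min(\kappa,2^{-18}m)$ and every decoder $\Delta$, there is $u$ with*
$$\mathbb P\Bigl\{\|\varepsilon u-\Delta(\Phi(\varepsilon u))\|_2>c\Bigl(\frac{k\ln(em/k)}{\kappa}\Bigr)^{1/2}\sigma_k(u)_2\Bigr\}\ge\frac12.$$

For $k\asymp\kappa$ this factor has order $(\ln(em/n))^{1/2}$, as in (1.5). For smaller $k$ it matches Corollary 3.1 with $t^2=4k\ln(em/k)$, apart from the additive constant.

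**Proof.** Let $B$ consist of the first $m-n$ columns of $\kappa^{1/2}n^{-1}G$, and put $\Phi:=[\,I_n\ \ B\,]$. A null vector has the form $x=(-Bz,z)$. The first inequality in (4.1) gives $\|z\|_2\le C_0\kappa^{-1/2}\|x\|_1$. Since $\kappa\le n$, the second then gives $\|Bz\|_2\le C_0(C_0+1)\kappa^{-1/2}\|x\|_1$. This proves (2.1).

Among the last $m-n$ coordinates choose $k$ disjoint blocks of size $M:=\lfloor(m-n)/k\rfloor\ge2^{17}$. Put
$$\beta^2:=\frac{k\ln(M/2)}{16C_0^2\kappa}.$$
Let $\mathcal A\subset\mathbb R^{m-n}$ consist of the $(2M)^k$ vectors that have one entry $\pm\beta k^{-1/2}$ in each block and vanish elsewhere. Let $a$ be uniform on $\mathcal A$, let $g$ be an independent standard Gaussian vector in $\mathbb R^n$, and put $U:=(n^{-1/2}g,a)$. Then
$$\Phi U=n^{-1/2}(g+n^{1/2}Ba),\qquad\|n^{1/2}Ba\|_2^2\le4C_0^2\kappa\beta^2=\tfrac k4\ln(M/2),$$
where we used (4.1) and $k\le\kappa$.

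Let $E_a$ be the set of $y$ for which the last $m-n$ coordinates of $\Delta(y)$ are within Euclidean distance $\beta/2$ of $a$. If $E_a$ meets $E_{a'}$, then $\|a-a'\|_2\le\beta$, so $a$ and $a'$ differ in at most $k/2$ blocks. Hence a point $y$ lies in at most $2^k(2M)^{k/2}$ of these sets. It follows that
$$|\mathcal A|^{-1}\sum_{a\in\mathcal A}\mathbb P\{n^{-1/2}g\in E_a\}\le(M/2)^{-k/2}.$$
By (2.4) and the concavity of the square root,
$$\mathbb P\{\Phi U\in E_a\}\le(M/2)^{k/8}(M/2)^{-k/4}\le\tfrac14.$$

Moreover, $\sigma_k(U)_2\le n^{-1/2}\|g\|_2\le2$ with probability at least $3/4$. Thus, with probability at least $1/2$,
$$\|U-\Delta(\Phi U)\|_2>\beta/2\ge(\beta/4)\,\sigma_k(U)_2.$$
The law of $U$ is invariant under sign changes, so Fubini's theorem gives the required fixed vector $u$. It remains to note that $\ln(M/2)\asymp\ln(em/k)$. $\square$

The other two examples come from a single matrix. Let $N$ be an integer, $1\le S\le N$, and $e:=N^{-1/2}(1,\dots,1)\in\mathbb R^N$. Define $H:\mathbb R\times\mathbb R^N\to\mathbb R^N$ by
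$$H(z_0,z):=z+\Bigl((S^{-1/2}-N^{-1/2})\sum_{i=1}^Nz_i-z_0\Bigr)e.$$
With $\Sigma:=\sum_{i=1}^Nz_i$ we have
$$\|H(z_0,z)\|_2^2=\bigl(\|z\|_2^2-\Sigma^2/N\bigr)+(S^{-1/2}\Sigma-z_0)^2.$$
For a $j$-sparse vector, $|\Sigma|\le j^{1/2}\|z\|_2$. Expanding the last square, we see that $H$ has RIP with $\delta_j\le j/S+(j/S)^{1/2}$. The null space of $H$ is spanned by
$$x:=(b,1,\dots,1),\qquad b:=NS^{-1/2},$$
and the ratio $\rho:=\|x\|_2/\|x\|_1$ satisfies $\frac12S^{-1/2}\le\rho\le\sqrt2\,S^{-1/2}$.

**Proposition 4.1.** *Suppose that $b$ is not an integer, and let $u=(2b,1,\dots,1)$. For every sign pattern $\varepsilon$ and every $1\le p\le2$,*
$$\|\varepsilon u-A_H(H(\varepsilon u))\|_2\ge S^{-1/2}N^{1-1/p}\sigma_1(u)_p.$$

**Proof.** For $|\theta|\le1$,
$$\|\varepsilon u-\theta x\|_1=2b+N-\theta\Bigl(b\varepsilon_0+\sum_{i=1}^N\varepsilon_i\Bigr).$$
The slope is not zero, so every minimizing $\theta\in\mathbb R$ has $|\theta|\ge1$. The error is therefore at least $b$, while $\sigma_1(u)_p=N^{1/p}$. $\square$

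The next statement shows that the factor $n^{1/2}/t$ in Proposition 2.1 has the right order. Its decoder is a variant of Huber's estimator of location.

**Proposition 4.2.** *For every $t\ge1$ there is a decoder for $H$ that satisfies (2.5) for all $u\in\mathbb R^{N+1}$, with $\delta=64\,tN^{-1/2}\rho$.*

**Proof.** Put $\psi_\lambda(r):=\max(-\lambda,\min(r,\lambda))$. Call a vector $z=(z_0,\dots,z_N)$ *balanced* if
$$\Bigl|\sum_{i=1}^N\psi_\lambda(z_i)\Bigr|\le2tN^{1/2}\lambda\qquad\text{for all }\lambda>0.$$
Let $\Delta(y)$ be a balanced solution of $Hz=y$ with the least value of $\sum_{i\ge1}|z_i|$. We break ties lexicographically, and put $\Delta(y)=0$ if there is no balanced solution.

We claim that $\varepsilon u$ is balanced with probability at least $1-e^{-t^2}$. For this we may assume that $u_1\ge\dots\ge u_N\ge0$. Summation by parts gives
$$\Bigl|\sum_{i=1}^N\psi_\lambda(\varepsilon_iu_i)\Bigr|\le\lambda\max_{l\le N}\Bigl|\sum_{i=1}^l\varepsilon_i\Bigr|.$$
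By Hoeffding's maximal inequality, the maximum exceeds $2tN^{1/2}$ with probability at most $2e^{-2t^2}\le e^{-t^2}$. This proves the claim.

Suppose that $\varepsilon u$ is balanced, and put $V:=\sum_{i\ge1}|u_i|$. The output is a vector $z=\varepsilon u+\theta x$ with $\sum_{i\ge1}|z_i|\le V$. If $V=0$, then $\theta=0$. Otherwise take $\lambda=4V/N$. At least $N/2$ indices $i\ge1$ satisfy both $|u_i|\le\lambda$ and $|z_i|\le\lambda$. For these indices $\psi_\lambda(z_i)-\psi_\lambda(\varepsilon_iu_i)=\theta$. For all other $i\ge1$ this difference is zero or has the sign of $\theta$. Since both vectors are balanced,
$$N|\theta|/2\le4tN^{1/2}\lambda,\qquad\text{that is,}\qquad|\theta|\le32\,tN^{-3/2}V.$$
The error equals $|\theta|\,\|x\|_2$, and $\|x\|_2=\rho\|x\|_1\le2N\rho$. $\square$

It remains to pass to prescribed dimensions $m\ge2n$, with $\kappa$ large. Take $N=\lfloor n/2\rfloor$ and $\Phi=\operatorname{diag}(H,\Psi)$. Here $\Psi$ is an $(n-N)\times(m-N-1)$ matrix that has RIP of order $\asymp\kappa$ and satisfies (1.1). A normalized Gaussian matrix has both properties with positive probability; see [CRT] and [KT]. Both RIP and (2.1) pass to a block diagonal matrix, with the worse of the two constants.

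First choose the parameter of $H$ so that $S\asymp\kappa$, $S\le N$, and $b$ is not an integer. Then $\Phi$ has WP and RIP of order $\asymp\kappa$. By Proposition 4.1, Basis Pursuit attains the order of the bound (1.5) for every $p$.

Next let $\kappa\to\infty$ and $1\le t^2=o(n)$, and choose $S=\max(1,\kappa t^2/n)$. Use the decoder of Proposition 4.2 on the first block and Basis Pursuit on the second. Then (1.4) holds with an absolute constant $C$ and with $e^{-t^2}$ in place of $e^{-cn}$. However,
$$\kappa^{1/2}\rho\ge\tfrac12(\kappa/S)^{1/2}\to\infty,$$
so WP fails. Thus an exponent of order $n$ in (1.4) is necessary for Theorem 2.2.
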